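# A Short Proof of Budget Feasible Procurement with Divisible Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klumper and Schäfer studied procurement auctions with divisible agents, an additive linear valuation, and costs that are each at most the budget. They showed that a deterministic, truthful, individually rational and budget feasible mechanism can approximate the fractional optimum within $(\sqrt5+1)/(\sqrt5-1)\approx 2.62$ in polynomial time. We give a short, self-contained proof of this result with a simpler mechanism. It lowers one price per unit of value until the total offered to the remaining agents is at most the golden ratio times the budget, and then buys the same fraction of each of them at that price. A small modification reproves the guarantee of 2 that Amanatidis et al. obtained for the same setting.

## 1 Introduction

An auctioneer with a budget $B$ wants to buy services from agents whose values are public and whose costs are private. She looks for a mechanism that makes honest reporting optimal, pays at most $B$ in total, and collects a constant share of the value she could afford if she knew the costs. Singer [9] introduced this problem for services that must be bought entirely or not at all.

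Klumper and Schäfer [7] considered *divisible* agents, of whom any fraction can be bought, assuming only that no agent costs more than $B$. Their main result (Theorem 2 in [7]) is a mechanism with approximation guarantee $(\sqrt5+1)/(\sqrt5-1)$. It computes the optimum without each agent in turn, and then either hires one valuable agent or truncates the greedy solution. Its payments are the integrals of Archer and Tardos [3]. The analysis proves monotonicity in both branches, bounds the integrals by individual cost caps, shows that these caps exclude no winner, and counts breakpoints to evaluate the integrals. Amanatidis et al. [1] later improved the guarantee to 2.

**Our Contributions.** In Section 3 we prove the result of [7], with the same assumptions, properties and constant, by means of a different mechanism. The idea is to stop a descending price *before* the remaining agents become affordable, and to let divisibility absorb the excess. Let $q$ be the final price per unit of value, and let $W$ be the total offered to the remaining agents. Buying from them pro rata yields the value $\min\{B,W\}/q$, while the optimum is at most $(B+W)/q$. So it suffices to stop with $W$ close to $B$. An exit lowers $W$ by at most $B$, so stopping as soon as $W\le\varphi B$, where $\varphi=(1+\sqrt5)/2$, leaves $W\ge(\varphi-1)B=B/\varphi$. The guarantee is therefore $1+\varphi$, which is the constant of [7].

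The mechanism solves no knapsack problem and singles out no winner. Each payment is a price times a quantity, and the proof uses no external result. In Section 4 we change the stopping level and the final purchase, and obtain a short proof of the guarantee of 2 as well. Both constants are known; the mechanisms and their analysis are our contribution.

**Table 1.** Guarantees for divisible agents with an additive linear valuation and costs at most $B$.

| Origin | Guarantee | Method |
|---|---|---|
| [7] | $\approx2.62$ | one valuable agent or truncated greedy; integral payments |
| [1] | $2$ | pruning; most valuable survivor treated separately; integral payments |
| Section 3 | $\approx2.62$ | one price and one common fraction |
| Section 4 | $2$ | one price and one formula for all winners |

**Related Work.** For indivisible agents with additive values, Singer [9] gave a deterministic guarantee of 5. Chen et al. [5] lowered it to $2+\sqrt2$, and Gravin et al. [6] to 3. When all costs are negligible compared to the budget, Anari et al. [2] showed that $e/(e-1)$ is optimal.

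Closest to our work are the pruning stage of Gravin et al. [6] and its use for divisible agents in the mechanism Prune-&-Assign of [1]. From [6] we take the descending price, its opening value, the observation that a survivor cannot influence it, and inequality (2) below. An allocation that decreases linearly in the bid, as in Section 4, is used in [1] and goes back to the random prices of [6]. Those papers prune until all survivors *except the most valuable one* are affordable, and must then divide the budget between that agent and the others. We stop on the total offer instead, which removes this step and its case distinctions. Our stopping rule can be seen as Singer's proportional share rule [9] with an inflated budget. The incentive argument is the standard one for clock auctions; see Milgrom and Segal [8] and, for budget feasible auctions, Balkanski et al. [4].

## 2 Preliminaries

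Let $A=\{1,\dots,n\}$ be the set of agents and $B>0$ the budget. Agent $i$ has a public value $v_i\ge0$ and a private cost $c_i\in[0,B]$, and submits a bid $b_i\ge0$. A mechanism maps the bids to fractions $x_i\in[0,1]$ and payments $p_i$. Agent $i$ has utility $p_i-c_ix_i$, and the auctioneer obtains the value $v(\mathbf x)=\sum_i v_ix_i$. For $S\subseteq A$ we write $v(S)=\sum_{i\in S}v_i$.

As in [7], bids above $B$ are discarded, which never affects an honest agent. Agents of value zero contribute nothing and are discarded too. Let $N=\{i\in A: b_i\le B,\ v_i>0\}$ and

$$\mathrm{opt}=\max\Big\{\sum_{i\in N}v_iy_i \;:\; \sum_{i\in N}b_iy_i\le B,\ \ \mathbf y\in[0,1]^N\Big\}.$$

We require the five properties of [7]:

1. *Truthfulness:* whatever the others bid, the bid $b_i=c_i$ maximizes the utility of $i$.
2. *Individual rationality:* $p_i\ge b_ix_i$ for all $i$.
3. *Budget feasibility:* $\sum_i p_i\le B$.
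4. *Approximation guarantee $\gamma$:* $\gamma\, v(\mathbf x)\ge \mathrm{opt}$ for all bids.
5. *Computational efficiency:* $\mathbf x$ and $\mathbf p$ are computable in polynomial time.

If $N=\emptyset$, then $\mathrm{opt}=0$ and our mechanisms buy and pay nothing. Below we describe them for $N\neq\emptyset$.

## 3 Linear Valuation Functions

**The Mechanism.** We keep a price $q$ per unit of value and a set $S$ of active agents. The *offer* to agent $i$ for its full service is $w_i=qv_i$, and the total offer is $W=q\,v(S)$. Both change along with $q$ and $S$. The parameter $\lambda\in(1,2]$ will be set to $\varphi$.

> **Clock-and-Ration (CR)**
>
> 1. Set $q=B/\max_{i\in N}v_i$ and $S=\{i\in N: b_i\le w_i\}$.
> 2. While $W>\lambda B$:
>    - if some $j\in S$ has $b_j=w_j$, remove the smallest such $j$ from $S$;
>    - otherwise, lower $q$ until $W=\lambda B$ or some $j\in S$ has $b_j=w_j$.
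> 3. For $i\in S$, set $x_i=\min\{1,B/W\}$ and $p_i=w_ix_i$. For $i\notin S$, set $x_i=p_i=0$.

Lowering $q$ amounts to the assignment $q\leftarrow\max\{\lambda B/v(S),\ \max_{j\in S}b_j/v_j\}$. It is followed by a removal or by the end of the loop, so there are at most $2n$ iterations.

**Lemma 1.** *At the end of Step 2:*

*(i) $b_i\le w_i\le B$ for $i\in S$, and $b_i\ge w_i$ for $i\in N\setminus S$;*

*(ii) $(\lambda-1)B\le W\le\lambda B$.*

*Proof.* Statement (i) holds after Step 1. It is preserved because offers only fall, an active agent's offer never falls below its bid, and an agent is removed only when the two are equal.

The upper bound in (ii) is the stopping condition. For the lower bound, a most valuable agent of $N$ is offered $B$ in Step 1 and so is active, which gives $W\ge B\ge(\lambda-1)B$ initially. Lowering $q$ leaves $W\ge\lambda B$. A removal subtracts $w_j\le B$ from a total above $\lambda B$. ∎

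**Lemma 2.** *Mechanism CR is truthful and individually rational.*

*Proof.* Individual rationality follows from Lemma 1(i). For truthfulness, fix an agent $i$ with $v_i>0$ and the bids of the others. If $i$ bids $0$, it stays active, since $q$ is always positive. Let $(q^0,S^0)$ be the final state of that run, and put $w^0=q^0v_i\le B$. We claim that for every bid $b_i$ the final state $(q,S)$ satisfies

$$\text{either}\quad i\in S,\ \ (q,S)=(q^0,S^0),\ \ b_i\le w^0,\qquad\text{or}\quad i\notin S,\ \ b_i\ge w^0. \tag{1}$$

A bid above $B$ gives the second alternative. Any other bid gives the same set $N$ and opening price as the bid $0$, and affects Steps 1 and 2 only by causing the exclusion of $i$. Viewing $q$ as falling continuously, the two runs therefore agree until $i$ is excluded. If this never happens, the first alternative holds by Lemma 1(i). If it happens at price $q'$, then the run with bid $0$ also reaches $q'$, and so $b_i\ge q'v_i\ge w^0$. This proves (1).

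Let $x^0$ be the fraction bought from $i$ when it bids $0$. By (1), every bid yields the utility $x^0(w^0-c_i)$ or the utility $0$. The honest bid yields the former if $c_i<w^0$ and the latter if $c_i>w^0$. If $c_i=w^0$, the two are equal. ∎

**Lemma 3.** *Mechanism CR is budget feasible.*

*Proof.* The payments sum to $W\min\{1,B/W\}=\min\{W,B\}$. ∎

**Lemma 4.** *For $\lambda=\varphi$, mechanism CR has approximation guarantee $1+\varphi$.*

*Proof.* Let $\mathbf y$ attain $\mathrm{opt}$. By Lemma 1(i), for any $\lambda\in(1,2]$,

$$q\cdot\mathrm{opt}=\sum_{i\in N}b_iy_i+\sum_{i\in N}(w_i-b_i)y_i\;\le\; B+\sum_{i\in S}(w_i-b_i). \tag{2}$$

The right-hand side is at most $B+W$, while $q\,v(\mathbf x)=\min\{W,B\}$. Since $\varphi-1=1/\varphi$, Lemma 1(ii) gives $1/\varphi\le W/B\le\varphi$. Hence

$$\frac{\mathrm{opt}}{v(\mathbf x)}\le\frac{B+W}{\min\{W,B\}}=1+\max\Big\{\frac WB,\frac BW\Big\}\le1+\varphi. \qquad ∎$$

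After sorting the agents by $b_i/v_i$, the allocation and the payments take $O(n)$ arithmetic operations. The price always equals $B/v_j$, $b_j/v_j$ or $\varphi B/v(T)$ for some agent $j$ or set $T$. For rational inputs, the computation is therefore exact in $\mathbb Q(\sqrt5)$, with numbers of polynomial size. Together with Lemmas 2–4, this proves the result of [7].

**Theorem 1.** *For divisible agents with an additive linear valuation and costs at most $B$, the deterministic mechanism CR with $\lambda=\varphi$ is truthful, individually rational, budget feasible and computationally efficient, and has approximation guarantee*

$$1+\varphi=\frac{\sqrt5+1}{\sqrt5-1}.$$

## 4 A Guarantee of Two

**The Mechanism.** Lemma 4 discards the bids on the right-hand side of (2). We can keep them by buying more from the agents who bid less, so that the value bought is exactly half of that bound.

> **Clock-and-Menu (CM)**
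>
> 1. Run Steps 1 and 2 of CR with $\lambda=2$.
> 2. For $i\notin S$, set $x_i=p_i=0$. For $i\in S$, set
> $$x_i=\frac{B}{2W}+\frac{w_i-b_i}{2w_i},\qquad p_i=\frac{Bw_i}{2W}+\frac{w_i^2-b_i^2}{4w_i}.$$

Lemma 1 gives $B\le W\le2B$, and $0\le b_i\le w_i$ for $i\in S$. Both terms of $x_i$ thus lie in $[0,\frac12]$, and $\mathbf x$ is a valid allocation.

**Lemma 5.** *Mechanism CM is truthful and individually rational.*

*Proof.* For $i\in S$, expanding gives

$$p_i-c_ix_i=\frac{B(w_i-c_i)}{2W}+\frac{(w_i-c_i)^2-(b_i-c_i)^2}{4w_i}. \tag{3}$$

Substituting $b_i$ for $c_i$ shows that $p_i\ge b_ix_i$.

Claim (1) concerns only Steps 1 and 2 of CR, so it applies here. All bids that keep $i$ in $S$ thus give the same $W$ and the same $w_i=w^0$. If $c_i<w^0$, the honest bid keeps $i$ in $S$, maximizes (3) and makes it positive. If $c_i\ge w^0$, the honest bid yields utility $0$. In this case any bid that keeps $i$ in $S$ satisfies $b_i\le w_i\le c_i$, so both terms of (3) are non-positive. ∎

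**Lemma 6.** *Mechanism CM is budget feasible and has approximation guarantee 2.*

*Proof.* The payments sum to at most $B/2+W/4\le B$. By (2),

$$2q\,v(\mathbf x)=\sum_{i\in S}2w_ix_i=B+\sum_{i\in S}(w_i-b_i)\ge q\cdot\mathrm{opt}. \qquad ∎$$

The running time is bounded as for CR, so we obtain the guarantee first proved in [1].

**Theorem 2.** *For divisible agents with an additive linear valuation and costs at most $B$, the deterministic mechanism CM is truthful, individually rational, budget feasible and computationally efficient, and has approximation guarantee 2.*

## 5 Conclusion and Future Work

Both guarantees come from one observation: a descending price can be stopped with the total offer inside a window of width $B$ that contains the budget. Pro rata rationing turns the window $[B/\varphi,\varphi B]$ into the guarantee $1+\varphi$, and a linear allocation turns the window $[B,2B]$ into the guarantee 2.

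Our argument does not close the gap between 2 and the lower bound of $e/(e-1)$ for this setting [1, 2]. It would also be interesting to know whether the same stopping rule simplifies the results of [1, 7] for capped and concave valuations, which we have not treated.

## References

1. Amanatidis, G., Klumper, S., Markakis, E., Schäfer, G., Tsikiridis, A.: Partial allocations in budget-feasible mechanism design: bridging multiple levels of service and divisible agents. ACM Trans. Econ. Comput. 13(2), 9:1–9:28 (2025). arXiv:2307.07385
2. Anari, N., Goel, G., Nikzad, A.: Mechanism design for crowdsourcing: an optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In: FOCS (2014)
3. Archer, A., Tardos, É.: Truthful mechanisms for one-parameter agents. In: FOCS (2001)
4. Balkanski, E., Garimidi, P., Gkatzelis, V., Schoepflin, D., Tan, X.: Deterministic budget-feasible clock auctions. In: SODA (2022). arXiv:2107.09239
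5. Chen, N., Gravin, N., Lu, P.: On the approximability of budget feasible mechanisms. In: SODA (2011)
6. Gravin, N., Jin, Y., Lu, P., Zhang, C.: Optimal budget-feasible mechanisms for additive valuations. ACM Trans. Econ. Comput. 8(4) (2020). arXiv:1902.04635
7. Klumper, S., Schäfer, G.: Budget feasible mechanisms for procurement auctions with divisible agents. In: SAGT (2022). arXiv:2206.13124
8. Milgrom, P., Segal, I.: Clock auctions and radio spectrum reallocation. J. Polit. Econ. 128(1), 1–31 (2020)
9. Singer, Y.: Budget feasible mechanisms. In: FOCS (2010). arXiv:1002.2334
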